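# From Structure Discovery to Scaling Laws: Second-Order Stationary Points Use Their Width Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsikouras, Pantis, Mitliagkas and Tzamos (2025) show that second-order stationary points (SOSPs) of a regularized neural network lie in the subspace spanned by a multi-index teacher. This locates the weights but leaves open how well the network predicts. We determine the risk at such points up to a constant factor. We consider a two-layer ReLU network of width $m$ with equal output weights, a linear skip connection and ordinary weight decay. The teacher is an infinitely wide network whose neurons have a positive density in an unknown $k$-dimensional subspace. For $k\ge4$ and any fixed weight decay, every SOSP whose population risk is below a width-independent threshold has risk $\Theta(m^{-(k+2)/(k-1)})$, in every ambient dimension. This beats the Monte Carlo rate $1/m$, and no bias-free two-layer ReLU network of the same width does better. For nearly isotropic teachers and a large enough constant weight decay, the threshold can be removed. The proof rests on an *equidistribution lemma*: light neurons in stable equilibrium can neither cluster nor leave holes. The same lemma shows that gradient flow turns a random sample into a quadrature rule of optimal order.

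## 1 Introduction

The error of a trained neural network (NN) often falls as a power of its size (Kaplan et al., 2020). A common explanation is that the network finds low-dimensional structure in the task and spreads its neurons over it, so that the intrinsic dimension sets the exponent (Sharma and Kaplan, 2022; Bahri et al., 2024). Approximation theory confirms that good placements of the neurons exist (Bach, 2017; Siegel and Xu, 2024). Training, however, is a local procedure, and even simple ReLU problems have spurious local minima (Safran and Shamir, 2018).

Teacher-student models account for the first half of this explanation. Mousavi-Hosseini et al. (2023) show that strong weight decay drives the first layer into the teacher subspace. Our starting point is the work of Tsikouras et al. (2025), who show that arbitrarily weak weight decay suffices at a second-order stationary point (SOSP). They leave learning guarantees open, and the subspace property alone cannot supply one, since the zero matrix has it too. We therefore ask:

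> *Does a network that stops at a second-order stationary point make full use of its width?*

We study the objective

$$J(W)=R(W)+\lambda\|W\|_F^2,\qquad R(W)=\mathbb E\big(f_W(x)-h(x)\big)^2,\qquad f_W(x)=\sum_{i=1}^m|w_i\cdot x|, \tag{1}$$

where $x\sim\mathcal N(0,I_d)$. The absolute value is equivalent to ReLU with a linear skip connection (Section 4.3). The teacher $h$ has a positive density of neurons in a $k$-dimensional subspace. An example is $h(x)=\|Mx\|$ for any matrix $M$ of rank $k\geq2$. No finite student fits such a teacher, so the question is how fast the risk falls with $m$.

**Importance of the second-order condition.** First-order stationarity gives no rate. Take a minimizer of (1) at width $m_0$ with weight decay $\lambda/q$, and replace each $w_i$ by $q$ copies of $w_i/q$. The result is a stationary point at width $qm_0$ with weight decay $\lambda$. Its risk is small when $m_0$ is large, but stays bounded away from zero as $q\to\infty$. A width guarantee must rule out these points, along with every less regular way of wasting neurons.

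**Discussion on the risk threshold.** Our main theorem concerns SOSPs whose risk is below a constant that depends on neither $m$ nor $d$. It is a gap theorem: there are no SOSPs between this constant and the optimal order. For instance, take any fixed network below the threshold and widen it by copying neurons as above. For large $q$ the penalty is negligible, so $J$ is below the threshold too. Every descent method that starts there and ends at an SOSP then attains the rate in the theorem.

**Summary of our contributions.** The results follow from one lemma about weighted points on the unit sphere of the teacher subspace.

**Informal version of Lemma 3.1.** *If the directions of the neurons form a low-risk SOSP and no neuron has norm above $a$, then the neurons are evenly spread down to the scale $a^{1/(k-1)}$.*

**Scaling laws in NNs.** At every low-risk SOSP of (1), the neurons lie in the teacher subspace, have norms of order $1/m$, and cover its sphere at the finest possible scale. The risk satisfies

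$$R(W)\asymp m^{-\frac{k+2}{k-1}}+\frac{\lambda^2}{m^2}$$

(Theorem 4.3). The first term is also a lower bound for all bias-free two-layer ReLU networks of width $m$ (Proposition 4.1). For $k\ge4$ and fixed $\lambda$, each of these SOSPs is therefore within a constant factor of the best network of its width. For nearly isotropic teachers and a large enough constant $\lambda$, this holds for all SOSPs (Theorem 4.4).

**Our results in other domains.** Gradient flow started from a Monte Carlo sample converges, with high probability, to an equal-weight quadrature rule of optimal order (Theorem 5.1). Every locally optimal $L^2$ approximation of a ball by a zonotope with equal edges has optimal order (Corollary 5.2).

## 2 Notation and preliminaries

**Notation.** Let $\mathcal U\subseteq\mathbb R^d$ be a subspace of dimension $k\ge2$. Let $S$ be its unit sphere, with surface measure $du$. Put

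$$n=k-1,\qquad s=\frac{n+3}{2},\qquad \alpha=\frac{2s}{n}=\frac{k+2}{k-1}.$$

We write $B(u,r)$ for the closed cap of chordal radius $r$, and $\nabla_S$, $\Delta_S$ for the gradient and Laplacian on $S$. For a function $\phi$, $\bar\phi$ is its mean over $S$ and $\operatorname{osc}\phi=\max_S\phi-\min_S\phi$.

**Assumption 2.1.** The teacher is $h(x)=\int_S|u\cdot x|\,p(u)\,du$, where $p$ is even, $A$-Lipschitz, and satisfies $1/A\le p\le A$.

Positive constants such as $c$ and $C$ depend only on $k$ and $A$, and may change from line to line. Independent centered label noise adds a constant to (1), so we omit it.

For fixed $W$, let $g=f_W-h$ be the residual and define the *potential*

$$V(w)=\mathbb E\big[g(x)\,|w\cdot x|\big].$$

It is even and one-homogeneous. The objective is $C^2$ wherever all $w_i\ne0$ (Appendix B.1). There, for matrices $Z,Z'$ with rows $z_i,z_i'$,

$$\tfrac12\nabla_{w_i}J=\nabla V(w_i)+\lambda w_i, \tag{2}$$

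$$\tfrac12\nabla^2J[Z,Z']=\mathbb E[\dot f_Z\dot f_{Z'}]+\sum_i z_i^\top\nabla^2V(w_i)z_i'+\lambda\langle Z,Z'\rangle. \tag{3}$$

Here $\dot f_Z=\sum_i\operatorname{sgn}(w_i\cdot x)\,z_i\cdot x$, and $\nabla^2V(w)=2\,\mathbb E[g\,\delta(w\cdot x)\,xx^\top]$ is an integral over a hyperplane.

**Definition 2.2 (Second-order stationarity).** $W$ is an SOSP if all its rows are nonzero, $\nabla J(W)=0$ and $\nabla^2J(W)\succeq0$.

For $\lambda>0$, every local minimum is an SOSP. Indeed, a zero row at a local minimum forces $V\ge0$ everywhere. A nonzero row satisfies $V(w_i)=-\lambda\|w_i\|^2<0$, so all rows would have to vanish. But then $g=-h$, and $V<0$ on $S$.

A *configuration* consists of masses $a_i>0$ and directions $u_i\in S$. Its risk $R$ and potential $V$ are those of the network with rows $a_iu_i$. Its measure is $\mu=\frac12\sum_ia_i(\delta_{u_i}+\delta_{-u_i})$.

**Definition 2.3 (Stability).** A configuration is *stable* if, with the masses held fixed, $R$ has zero gradient and positive semidefinite Hessian at $(u_1,\dots,u_m)\in S^m$.

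## 3 Main contribution: key equidistribution lemma

A neuron of mass $a$ carries as much mass as the teacher places on a cap of radius about $a^{1/n}$. The student cannot resemble the teacher at a finer scale. We show that stable configurations of low risk always reach this scale.

**Lemma 3.1 (Key equidistribution lemma).** *There is $\varepsilon_0=\varepsilon_0(k,A)>0$ with the following property. For every stable configuration with $R\le\varepsilon_0$, there is $\rho>0$ with*

$$\rho^{2n+3}\le CR\qquad\text{and}\qquad\rho^n\le C\max_ia_i$$

*such that:*

*(a) $cr^n\le\mu(B(u,r))\le Cr^n$ for all $u\in S$ and $C\rho\le r\le2$. In particular, $c\le\mu(S)\le C$.*

*(b) $\operatorname{osc}V\le C\rho^{n+2}$.*

*(c) $R\le C(\rho^{n+3}+\bar V^2)$.*

**Proof sketch.** Let $\rho$ be the largest scale at which a local average of $\mu$ differs noticeably from that of $p$. The neurons are then $O(\rho)$-dense. The gradient $\nabla_SV$ vanishes at each of them, which gives (b) and (c).

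The main step is the bound $\rho^n\le C\max_ia_i$. Suppose it fails along a sequence, and magnify by $1/\rho$ around the worst point. The neurons become infinitesimal, so each point of the limiting support has two neurons nearby. Pulling them apart shows that $\Delta V\ge0$ there. In the limit, however, $V$ inverts a positive power of $-\Delta$, so $\Delta V$ is negative on average against any nonuniform measure of neurons. A weighted form of this statement forces the limit to be uniform, contrary to the choice of $\rho$. Appendix B gives the complete proof. ∎

The second-order condition also gives a weaker bound that needs no threshold.

**Lemma 3.2.** *For every stable configuration, with $\eta^2=(\operatorname{osc}p)^2+\sum_ia_i^2$, we have $\operatorname{osc}V\le C\eta$ and $R\le C(\eta^2+\bar V^2)$.*

**Proof.** See Appendix B.7. ∎

**Remark 3.3.** The mean $\bar V$ is a constant multiple of $\mu(S)-\int p$. It measures the error in total mass, which moving the directions cannot change.

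## 4 Scaling laws in neural networks

We first record the benchmark.

**Proposition 4.1 (Lower bound).** *For all $d\ge k$, $m\ge1$, $c_i\in\mathbb R$ and $w_i,b\in\mathbb R^d$,*

$$\mathbb E\Big(\sum_{i=1}^mc_i\operatorname{ReLU}(w_i\cdot x)+b\cdot x-h(x)\Big)^2\ge c\,m^{-\alpha}.$$

**Proof.** This is a standard bump-function argument, after a reduction to $d=k$. See Appendix C.1. ∎

### 4.1 The optimal rate via SOSPs

The lemma of Tsikouras et al. (2025) uses trainable biases and a smooth activation. We need a counterpart for (1). Its proof follows their use of Stein's identity, with linear shears in place of bias shifts.

**Lemma 4.2.** *For $\lambda>0$, the rows of every SOSP lie in $\mathcal U$.*

**Proof.** See Appendix C.2. ∎

**Theorem 4.3 (Scaling law at SOSPs).** *There is $c_0=c_0(k,A)>0$ such that the following holds for all $d\ge k$, $m\ge1$ and $\lambda>0$. Let $W$ be an SOSP of (1) with*

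$$R(W)\le c_0\min(1,\lambda)^{k+1/2}.$$

*Then:*

*(i) Every row lies in $\mathcal U$ and satisfies $c/m\le\|w_i\|\le C/m$.*

*(ii) Every cap of radius $r\in[Cm^{-1/n},2]$ contains between $cmr^n$ and $Cmr^n$ of the points $\pm w_i/\|w_i\|$, counted with multiplicity.*

*(iii) $c\,(m^{-\alpha}+\lambda^2m^{-2})\le R(W)\le C\,(m^{-\alpha}+\lambda^2m^{-2})$.*

**Proof.** By Lemma 4.2, $w_i=a_iu_i$ with $a_i>0$ and $u_i\in S$. Moving the directions leaves the penalty unchanged, so this configuration is stable. Take $c_0\le\varepsilon_0$, and let $\rho$ be given by Lemma 3.1.

The radial part of (2) reads

$$V(u_i)=-\lambda a_i. \tag{4}$$

Consequently,

$$\lambda(a_{\max}-a_{\min})\le\operatorname{osc}V\le C\rho^{n+2}\le C\rho^2a_{\max}.$$

Since $k+\frac12=\frac{2n+3}{2}$, we also have $\rho^2\le(CR)^{2/(2n+3)}\le(Cc_0)^{2/(2n+3)}\lambda$. For small $c_0$ it follows that $a_{\max}\le2a_{\min}$. Together with $c\le\sum_ia_i\le C$, this proves (i).

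Now $\rho\le Cm^{-1/n}$, so (ii) follows from Lemma 3.1(a). By (4) and Lemma 3.1(b), $|\bar V|\le C\lambda/m+C\rho^{n+2}$. Lemma 3.1(c) gives the upper bound in (iii).

For the lower bound, use Proposition 4.1 and $c\lambda/m\le|V(u_i)|\le\sqrt R$, where the last step is Cauchy–Schwarz. ∎

Weight decay has a specific role here. Equidistribution makes the potential nearly constant, and (4) then makes the norms nearly equal. This prevents a few heavy neurons from doing all the work. The cost is the shrinkage term $\lambda^2/m^2$, which is $O(m^{-\alpha})$ for every fixed $\lambda$ when $k\ge4$.

For fixed $\lambda$, the hypothesis is satisfiable at all large widths. Sampling equal-mass neurons from the teacher gives $\mathbb EJ\le C(1+\lambda)/m$, so every SOSP with objective at most this value qualifies.

### 4.2 Removing the threshold

**Theorem 4.4 (All SOSPs).** *There are $c_1,\Lambda>0$, depending only on $k$ and $A$, such that the following holds. If $\operatorname{osc}p\le c_1$ and $\lambda\ge\Lambda$, then for all $d$ and $m$, every SOSP of (1) satisfies*

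$$R(W)\le C(m^{-\alpha}+\lambda^2m^{-2}).$$

**Proof.** As above, the SOSP is a stable configuration satisfying (4). Multiply (4) by $a_i$ and sum to get

$$\lambda\sum_ia_i^2=\mathbb E[(h-f_W)f_W].$$

This implies $\lambda\sum_ia_i^2\le\frac14\mathbb Eh^2$, $\mathbb Ef_W^2\le\mathbb Eh^2$ and $R\le\mathbb Eh^2$. Since $\mathbb Ef_W=\sqrt{2/\pi}\sum_ia_i$, we have $a_{\min}\le C/m$. Thus $|\bar V|\le C\lambda/m+\operatorname{osc}V$, and Lemma 3.2 gives

$$R\le C\big(c_1^2+1/\Lambda+\lambda^2/m^2\big).$$

Choose $c_1$ small and $\Lambda\ge1$ large. If $\lambda/m$ is below a small constant, Theorem 4.3 applies. Otherwise $R\le\mathbb Eh^2\le C\lambda^2/m^2$. ∎

For example, let $h(x)$ be the norm of the projection of $x$ onto an unknown subspace of dimension $k\ge4$, and let $\lambda=\Lambda$. At every width and in every ambient dimension, all local minima are then within a constant factor of the best possible risk.

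When $k=d$, a fixed offset also removes the positivity assumption.

**Corollary 4.5.** *Let $d\ge4$, and let $h_0$ be even, one-homogeneous and smooth away from the origin. There are $B,\lambda,C'>0$ such that, at every width $m$, every SOSP of*

$$\mathbb E\big(f_W(x)-B\|x\|-h_0(x)\big)^2+\lambda\|W\|_F^2$$

*has risk at most $C'm^{-(d+2)/(d-1)}$.*

**Proof.** The multipliers in Appendix B.1 are nonzero in even degrees and decay polynomially. Hence $h_0$ has a smooth signed density $p_0$. The function $\|x\|$ has a constant density $c_d>0$. Dividing $W$ and the target by $Bc_d$ only rescales the objective. The new teacher has density $1+p_0/(Bc_d)$, which meets the conditions of Theorem 4.4 with $A=2$ when $B$ is large. ∎

### 4.3 The case of ReLU, biases and other inputs

We have

$$\sum_i2\operatorname{ReLU}(w_i\cdot x)+b\cdot x=f_W(x)+\Big(b+\sum_iw_i\Big)\cdot x.$$

Even and odd functions are orthogonal. With an unpenalized skip connection $b$, the objective is therefore $J(W)+\|b+\sum_iw_i\|^2$. Its SOSPs correspond to those of $J$ and have the same risk.

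By homogeneity, $J$ is the same for every rotation-invariant input law with identity covariance. Dividing $x$ by its last coordinate also identifies $J$ with the objective of a network on $\mathbb R^{d-1}$ with trainable, penalized biases. Its inputs follow the multivariate Student law with three degrees of freedom and identity covariance. The theorems apply to these models as well.

## 5 Other applications

### 5.1 Derandomizing Monte Carlo integration

Let $p$ be a probability density satisfying Assumption 2.1, and fix all masses at $1/m$. An independent sample from $p$ integrates with error of order $m^{-1/2}$. Local optimization of the sample improves this to the optimal order.

**Theorem 5.1.** *Every stable equal-mass configuration with $R\le\varepsilon_0$ has $R\le Cm^{-\alpha}$. For every even $\phi$ in the Sobolev space $H^s(S)$, it satisfies*

$$\Big|\frac1m\sum_i\phi(u_i)-\int\phi\,p\,du\Big|\le C\,m^{-\frac12-\frac3{2n}}\,\|\phi\|_{H^s}.$$

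*If $\operatorname{osc}p$ is below a small constant, the condition $R\le\varepsilon_0$ can be dropped.*

*For any real-analytic $p$, gradient flow of $R$ on $S^m$ started from $m$ independent samples of $p$ converges. With probability at least $1-C/m$, its limit satisfies these bounds.*

**Proof.** See Appendix D. ∎

The test function in Appendix C.1 shows that no rule with $m$ nodes has a better order, even with unequal or signed weights.

### 5.2 Approximating a ball by zonotopes

The function $f_W$ is the support function of the zonotope $\sum_i[-w_i,w_i]$. Up to a constant, $\sqrt R$ is the $L^2$ distance between support functions. For constant $p$, Theorem 5.1 and Proposition 4.1 give the following.

**Corollary 5.2.** *Consider sums of $m$ centered segments of equal length in $\mathbb R^k$, normalized to have the mean width of the unit ball. Every local minimizer of the $L^2$ distance to the ball is at distance $\Theta(m^{-(k+2)/(2k-2)})$. No zonotope with $m$ segments achieves a better order.*

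## 6 Conclusion

In the model studied here, second-order stationarity determines the subspace of the weights. At low risk it also determines, up to constants, the norms of the neurons, their distribution and the risk itself. The resulting scaling exponent is optimal and depends only on the dimension of the teacher.

Our results concern exact SOSPs of the population risk and give no bound on running time or sample size. The constants come from a compactness argument and are not explicit. We do not know whether the threshold is necessary for strongly anisotropic teachers. Students with output weights of both signs also remain open.

## A Related work

**Approximation rates.** The exponent $\alpha$ is classical. It arises in the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996), which Bach (2017) connected to ReLU networks and hidden subspaces. Siegel and Xu (2024) give sharp $L^2$ rates. These are attained by a greedy method that searches globally for each new neuron (Siegel and Xu, 2022). For sufficiently smooth targets, prescribed well-spread neurons also attain them (Liu et al., 2025). To our knowledge, the optimal exponent was not previously known to follow from second-order stationarity. Defilippis et al. (2026) study scaling in the sample size for multi-index models.

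**Landscapes and dynamics.** Ruan et al. (2025) show that stationary points of a kernel model discard Gaussian noise variables. The use of neuron splitting to expose saddles goes back to Fukumizu and Amari (2000), and Safran et al. (2021) apply it to ReLU teachers. Our inequality (8) is a version for nearby neurons.

The closest threshold result is that of Zhou et al. (2021), who prove convergence to zero loss below a width-independent level. Their teacher is finite and separated, so the student can fit it exactly. Mean-field convergence results (Chizat and Bach, 2018; Chizat et al., 2026) concern the infinite-width limit, and the latter uses the same Sobolev description of the ReLU kernel. They do not identify the risk of finite-width equilibria.

**Point configurations.** Brauchart et al. (2014) show that global minimizers of Sobolev energies give optimal quadrature. The quadratic frame potential has no spurious local minima (Benedetto and Fickus, 2003; Mixon et al., 2021). Sloan and Womersley (2009) show that stationary points of a polynomial energy are spherical designs if their covering radius is assumed small. Our first-order estimates follow that idea and the scattered-zeros inequalities of Narcowich et al. (2005). The new step is to derive the covering radius from stability. Obtaining a priori bounds by blow-up and a Liouville theorem is a standard strategy in elliptic equations (Gidas and Spruck, 1981).

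## B Proof of the main lemma

All functions here depend only on the projection of $x$ onto $\mathcal U$, so we take $d=k$. Put $\sigma=\mu-p\,du$.

### B.1 The kernel

Let $K(w,u)=\mathbb E|w\cdot x||u\cdot x|$. Then $V=\int K(\cdot,u)\,d\sigma(u)$ and $R=\int V\,d\sigma$. For unit vectors at angle $\theta$,

$$K(w,u)=\cos\theta+\tfrac2\pi(\sin\theta-\theta\cos\theta).$$

For $|w-u|\le3/2$, we can therefore write

$$K(w,u)=w\cdot u+|w-u|^3K_0(|w-u|^2), \tag{5}$$

with $K_0$ smooth and $K_0(0)>0$. The kernel is even and one-homogeneous in each argument. Hence it is $C^2$ on pairs of nonzero vectors, in any dimension, and so is $J$. On $S$, its derivatives of order $j\ge3$ are $O(\operatorname{dist}(w,\pm u)^{3-j})$.

Let $\sigma_\ell$ be the component of $\sigma$ in the spherical harmonics of degree $\ell$. It vanishes for odd $\ell$. By the Funk–Hecke formula, integration against $|u\cdot w|$ acts in even degree $\ell$ by a constant multiple of $\pm\Gamma(\frac{\ell-1}2)/\Gamma(\frac{\ell+n+2}2)$. Thus

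$$V_\ell=\kappa_\ell\sigma_\ell,\qquad R=\sum_\ell\kappa_\ell\|\sigma_\ell\|_2^2,\qquad\kappa_\ell=c_n\frac{\Gamma(\frac{\ell-1}2)^2}{\Gamma(\frac{\ell+n+2}2)^2}\asymp(1+\ell)^{-2s}, \tag{6}$$

where $\ell$ is even. In particular, $\sigma_0=\bar V/\kappa_0$ and $\sigma_0^2\le CR$.

### B.2 Consequences of stability

**Lemma B.1.** *A stable configuration satisfies, for all $i$ and all $j\ne i$,*

$$\nabla_SV(u_i)=0,\qquad\Delta_SV(u_i)\ge-na_i, \tag{7}$$

$$\max\{\Delta_SV(u_i),\Delta_SV(u_j)\}\ge-Ca_{\max}\operatorname{dist}(u_i,\pm u_j). \tag{8}$$

**Proof.** The gradient of $R$ in $u_i$ is $2a_i\nabla_SV(u_i)$. For tangent vectors $\xi_i$, the Hessian condition is

$$\sum_ia_i\nabla_S^2V(u_i)[\xi_i,\xi_i]+\mathbb E\Big(\sum_ia_i\operatorname{sgn}(u_i\cdot x)\,\xi_i\cdot x\Big)^2\ge0.$$

Moving one neuron along each vector of an orthonormal tangent basis gives (7).

For (8), replace $u_j$ by $-u_j$ if that brings it closer to $u_i$. Let $P_i$ be the projection onto $u_i^\perp$. Take $\xi_i=P_ie/a_i$ and $\xi_j=-P_je/a_j$, set the other $\xi$'s to zero, and sum over an orthonormal basis of vectors $e$. This gives

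$$\frac{\Delta_SV(u_i)}{a_i}+\frac{\Delta_SV(u_j)}{a_j}\ge-\mathbb E\big\|\operatorname{sgn}(u_i\cdot x)P_ix-\operatorname{sgn}(u_j\cdot x)P_jx\big\|^2.$$

The two signs differ with probability $O(|u_i-u_j|)$, independently of $\|x\|$. Also $\|P_i-P_j\|\le2|u_i-u_j|$. The right side is therefore at least $-C|u_i-u_j|$. This proves (8) when both Laplacians are negative, and otherwise (8) is trivial. ∎

### B.3 The scale $\rho$

Let

$$P(y,u)=\frac{1-|y|^2}{|S|\,|y-u|^{n+1}}$$

be the Poisson kernel of the unit ball, and let $H(y)=\int P(y,u)\,d\sigma(u)$. Then $H(tw)=\sum_\ell t^\ell\sigma_\ell(w)$ for $w\in S$. Integrating in polar coordinates and using (6),

$$\int_{|y|<1}H(y)^2(1-|y|)^{n+2}\,dy\asymp R. \tag{9}$$

Since $H^2$ is subharmonic, averaging over the ball of radius $(1-|y|)/2$ about $y$ gives $H(y)^2(1-|y|)^{2n+3}\le CR$. Define

$$\rho=\sup\{1-|y|:\ |H(y)|\ge1/(2A)\}.$$

Then $\rho^{2n+3}\le CR$. Moreover $\rho>0$, because $H$ is unbounded near an atom of $\mu$. By taking $\varepsilon_0$ small, we may assume that $\rho$ is below any given constant. By continuity there is $w^*\in S$ with

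$$|H((1-\rho)w^*)|=1/(2A). \tag{10}$$

For $\rho\le\tau\le1$, the Poisson integral of $\mu$ at $(1-\tau)w$ lies between $1/(2A)$ and $2A$. The kernel is at least $c\tau^{-n}$ on $B(w,\tau)$, so

$$\mu(B(w,r))+|\sigma|(B(w,r))\le Cr^n\qquad(r\ge\rho). \tag{11}$$

We also have $P((1-\tau)w,u)\le C\min(\tau^{-n},\tau|w-u|^{-n-1})$. By (11) and a dyadic decomposition, the part of $\mu$ outside $B(w,M\tau)$ contributes at most $C/M$ to the Poisson integral. For a large constant $M$, it follows that $\mu(B(w,M\tau))\ge c\tau^n$. This proves part (a). It also shows that every point of $S$ is within $M\rho$ of some $\pm u_i$.

### B.4 First-order estimates

**Lemma B.2.** *For $j=1,2,3$, $\|\nabla_S^jV\|_{L^\infty}\le C\rho^{n+3-j}$.*

**Proof.** Fix $w\in S$, identify its tangent space with $\mathbb R^n$, and set

$$\Psi(z)=\rho z+\sqrt{1-\rho^2|z|^2}\,w,\qquad v=\rho^{-n-3}\big(V\circ\Psi-V(w)\big).$$

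Let $\mu^\rho$ and $\sigma^\rho$ be the pullbacks of $\mu$ and $\sigma$ under $\Psi$, multiplied by $\rho^{-n}$. Write $D_L$ for the ball of radius $L$ in $\mathbb R^n$. For $1\le L\le1/(4\rho)$, define

$$v_L(z)=2\rho^{-3}\int_{D_{2L}}|\Psi(z)-\Psi(z')|^3K_0\big(|\Psi(z)-\Psi(z')|^2\big)\,d\sigma^\rho(z').$$

This is the contribution of the singular term of (5) from the two caps $\pm\Psi(D_{2L})$. By (11), $\|v_L\|_{C^{2,1}(D_L)}\le C_L$.

The difference $v-v_L$ consists of a constant, the linear term of (5) from these caps, and the contribution from outside them. Hence, on $D_L$,

$$|\nabla^{n+4}(v-v_L)(z)|\le C\rho+C\rho\int_{\operatorname{dist}(\Psi(z),\pm u)\ge L\rho}\frac{d|\sigma|(u)}{\operatorname{dist}(\Psi(z),\pm u)^{n+1}}\le\frac CL, \tag{12}$$

again by (11). Taylor's theorem now gives $v=Q+\tilde v$ on $D_L$, where $Q$ is a polynomial of degree at most $n+3$ and $\|\tilde v\|_{C^{2,1}(D_L)}\le C_L$.

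Let $L\ge2M$. By (7), every point of $D_L$ is within $2M$ of a zero of $\nabla v$ in $D_L$. At these zeros, $|\nabla Q|\le C_L$. Equivalence of norms on polynomials and scaling give $\sup_{D_L}|\nabla^2Q|\le CL^{-1}\sup_{D_L}|\nabla Q|$. Therefore

$$\sup_{D_L}|\nabla Q|\le C_L+\frac{CM}{L}\sup_{D_L}|\nabla Q|.$$

Fix $L$ large enough to absorb the last term, which is allowed when $\varepsilon_0$ is small. All derivatives of $Q$ of positive order are then bounded on $D_L$, and so are the first three derivatives of $v$. Scaling back proves the lemma. ∎

The case $j=1$ proves part (b).

**Lemma B.3.** *For $0<\tau\le1$ and $w\in S$, $|H((1-\tau)w)-\sigma_0|\le C(\rho/\tau)^{n+2}$.*

**Proof.** Let $U$ be the harmonic extension of $V-\bar V$. For $j\ge1$,

$$\nabla^jU(tw)=\int\nabla_y^jP(tw,u)\,(V(u)-V(w))\,du.$$

We have $|\nabla_y^jP(y,u)|\le C_j|y-u|^{-n-j}$, and $V$ is $C\rho^{n+2}$-Lipschitz. So, for every fixed polynomial $Q$ of degree $j\ge2$,

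$$\Big|\sum_{\ell\ge1}Q(\ell)t^\ell V_\ell(w)\Big|=|Q(t\partial_t)U(tw)|\le C\rho^{n+2}(1-t)^{1-j}. \tag{13}$$

Put $t=1-\tau$. The quantity to bound is $\sum_{\ell\ge2}\kappa_\ell^{-1}t^\ell V_\ell(w)$. If $n$ is odd, $\kappa_\ell^{-1}$ is a polynomial of degree $n+3$, and (13) gives the claim.

If $n$ is even, the beta integral gives

$$\kappa_\ell^{-1}=Q(\ell)\Big(\int_0^1\frac{r^{\ell+n+1}}{\sqrt{1-r^2}}\,dr\Big)^2$$

for a polynomial $Q$ of degree $n+4$. By (13), the sum is at most

$$C\rho^{n+2}\int_0^1\!\!\int_0^1\frac{(1-trr')^{-n-3}}{\sqrt{(1-r)(1-r')}}\,dr\,dr'\le C\rho^{n+2}\tau^{-n-2},$$

because $1-trr'\ge\frac13\big(\tau+(1-r)+(1-r')\big)$. ∎

To prove part (c), split (9) according to $\tau=1-|y|$. By Lemma B.3, the region $\tau\ge\rho$ contributes at most

$$C\sigma_0^2+C\rho^{2n+4}\int_\rho^1\tau^{-n-2}\,d\tau\le C(\bar V^2+\rho^{n+3}).$$

For $\tau<\rho$, (11) gives $\sup_w|H((1-\tau)w)|\le C(\rho/\tau)^n$ and $\int_S|H((1-\tau)w)|\,dw\le C$. This region contributes at most $C\rho^n\int_0^\rho\tau^2\,d\tau\le C\rho^{n+3}$.

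### B.5 A Liouville theorem

Let $|D|^{2s}$ be the Fourier multiplier $|\xi|^{2s}$ on $\mathbb R^n$. Cutting its kernel off smoothly gives $|D|^{2s}F=TF+G*F$. Here $T$ is an elliptic convolution operator of order $2s$ whose kernel is supported in the unit ball, and $|G(z)|\le C(1+|z|)^{-n-2s}$. This defines $|D|^{2s}$ on bounded functions.

**Lemma B.4.** *Let $\nu\ge0$ be a measure on $\mathbb R^n$ with uniformly bounded mass on unit balls. Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $F$ and $\nabla F$ bounded. Suppose that:*

1. *$|D|^{2s}F=\gamma\nabla\nu$ for some $\gamma>0$.*
2. *$F=0$ and $\operatorname{div}F\ge0$ on $\operatorname{supp}\nu$.*
3. *Every point is within distance $M$ of a zero of $F$.*

*Then $F=0$, and $\nu$ is a multiple of Lebesgue measure.*

**Proof.** Since $s-1>n/2$, the distribution $TF=\gamma\nabla\nu-G*F$ is bounded in $H^{-s}$ on unit balls, uniformly in their centers. By interior elliptic regularity, $F$ is uniformly bounded in $H^s$ on unit balls. For $0<\delta<1$, put

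$$\chi(z)=(1+\delta^2|z|^2)^{-n/2},\qquad Y=\chi F\in H^s(\mathbb R^n).$$

*Step 1: the sign.* By hypotheses 1 and 2,

$$\langle\chi|D|^{2s}\chi^{-1}Y,Y\rangle=-\gamma\int\operatorname{div}(\chi^2F)\,d\nu=-\gamma\int\chi^2\operatorname{div}F\,d\nu\le0. \tag{14}$$

To justify the test function $\chi^2F$, split it by a unit-scale partition of unity and mollify each piece. The mollifications converge in both $C^1$ and $H^s$. The sum over pieces converges because $\chi^2$ is integrable.

*Step 2: removing the weight.* We claim that

$$\big\|\chi|D|^{2s}\chi^{-1}-|D|^{2s}\big\|_{H^s\to H^{-s}}\le C\delta. \tag{15}$$

The kernel of this difference is the kernel of $|D|^{2s}$ multiplied by $b(z,z')=\chi(z)/\chi(z')-1$.

On $|z-z'|\le2$, the function $b$ and each of its derivatives are $O(\delta)$. The part coming from $T$ is thus a pseudodifferential operator of order $2s$ whose amplitude has all seminorms $O(\delta)$. Such an operator maps $H^s$ to $H^{-s}$, with norm bounded by finitely many of these seminorms (Stein, 1993, Chapter VI).

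For the other part, $|b(z,z')|\le C\delta(1+|z-z'|)^n$. Its kernel is therefore at most $C\delta(1+|z-z'|)^{-n-3}$, so its norm on $L^2$ is $O(\delta)$. This proves (15). With (14), we obtain

$$\||D|^sY\|_2^2\le C\delta\|Y\|_{H^s}^2. \tag{16}$$

*Step 3: using the zeros.* Tile $\mathbb R^n$ by cubes $I$ of side $L\ge4M$. By hypothesis 3, $\sup_I|Y|\le CM\sup_I|\nabla Y|$. Since $s>n/2+1$, the rescaled Sobolev inequality gives

$$\sum_IL^n\sup_I|\nabla Y|^2\le C\big(L^{-2}\|Y\|_2^2+L^{2s-2}\||D|^sY\|_2^2\big).$$

Hence

$$\|Y\|_2^2\le CM^2L^{-2}\|Y\|_2^2+CM^2L^{2s-2}\||D|^sY\|_2^2.$$

For $L$ a large multiple of $M$, this yields $\|Y\|_{H^s}\le C\||D|^sY\|_2$, with $C$ independent of $\delta$. For small $\delta$, (16) forces $Y=0$. Thus $F=0$ and $\nabla\nu=0$. ∎

### B.6 Completion of the proof of Lemma 3.1

It remains to prove $\rho^n\le Ca_{\max}$. Suppose no choice of $\varepsilon_0$ and $C$ works. Then there is a sequence of teachers satisfying Assumption 2.1, and of stable configurations, along which

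$$R\to0\qquad\text{and}\qquad a_{\max}/\rho^n\to0.$$

In particular, $\rho\to0$ and $\sigma_0\to0$. Use the chart of Lemma B.2, centered at the point $w^*$ of (10). By (11), Lemma B.2 and the Arzelà–Ascoli theorem, along a subsequence

$$\mu^\rho\to\nu\ \text{ vaguely},\qquad v\to v_\infty\ \text{ in }C^2_{\rm loc},\qquad p(w^*)\to p_*.$$

The teachers are uniformly Lipschitz, so $\sigma^\rho\to\sigma_\infty=\nu-p_*\,dz$.

We apply Lemma B.4 to $F=\nabla v_\infty$. The required bounds on $\nu$, $F$ and $\nabla F$ pass to the limit, and so does hypothesis 3.

*Hypothesis 2.* Let $z\in\operatorname{supp}\nu$ and $r>0$. The $\mu^\rho$-mass of the open ball of radius $r$ about $z$ is eventually bounded below, while the rescaled mass of each neuron tends to zero. So the ball eventually contains two neurons with different indices. By (7) and (8), at one of them $\nabla v=0$ and

$$\rho^{-n-1}\Delta_SV\ge-Cr\,a_{\max}/\rho^n\to0.$$

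The rescaled metric converges to the Euclidean one. Hence the closed ball contains a point where $F=0$ and $\operatorname{div}F\ge0$. Now let $r\to0$.

*Hypothesis 1.* Let $\phi\in C_c^\infty$, and let $\beta$ be a multi-index of order $n+4$. Pass to the limit in (12), for large $L$ with $\nu(\partial D_{2L})=0$. This gives

$$\Big|\int v_\infty\,\partial^\beta\phi-2K_0(0)\int_{D_{2L}}\big(|\cdot|^3*\partial^\beta\phi\big)\,d\sigma_\infty\Big|\le\frac{C\|\phi\|_1}{L}.$$

The convolution is $O((1+|z|)^{-n-1})$, with a constant controlled by a Schwartz seminorm of $\phi$. We may therefore let $L\to\infty$ and extend the resulting identity to all Schwartz functions.

Away from the origin, the Fourier transform of $|z|^3$ is

$$2^{n+3}\pi^{n/2}\frac{\Gamma(s)}{\Gamma(-3/2)}\,|\xi|^{-2s},$$

and this coefficient is positive. Thus $|\xi|^{2s}\hat v_\infty=\gamma\hat\nu$ on $\mathbb R^n\setminus\{0\}$, for some $\gamma>0$. It follows that $|D|^{2s}F-\gamma\nabla\nu$ is a polynomial. Tested against $L^{-n}\phi(z/L)$, its two terms are $O(L^{-2s})$ and $O(L^{-1})$, for every $\phi\in C_c^\infty$. The polynomial is therefore zero.

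*The contradiction.* By Lemma B.4, $\nu=q_*\,dz$ for a constant $q_*$. Fix $\tau\ge1$. The rescaled Poisson kernel at $(1-\tau\rho)w^*$ converges locally uniformly to the half-space Poisson kernel, which has integral one. Its tails are uniformly controlled by (11). Therefore

$$H((1-\tau\rho)w^*)\to q_*-p_*\qquad\text{for every }\tau\ge1.$$

At $\tau=1$, (10) gives $|q_*-p_*|=1/(2A)$. But Lemma B.3 and $\sigma_0\to0$ give $|q_*-p_*|\le C\tau^{-n-2}$ for every $\tau$. This is a contradiction. ∎

### B.7 Proof of Lemma 3.2

For even measures $\omega,\omega'$, put

$$\langle\omega,\omega'\rangle_*=\sum_{\ell\ge2}\ell(\ell+n-1)\kappa_\ell\langle\omega_\ell,\omega'_\ell\rangle.$$

Since $\|\sigma_\ell\|_\infty\le C\ell^{n-1}|\sigma|(S)$, the harmonic series of $\Delta_SV$ converges uniformly. By (7),

$$\langle\sigma,\sigma+p\rangle_*=-\int\Delta_SV\,d\mu\le n\sum_ia_i^2.$$

Also $\|p\|_*\le C\operatorname{osc}p$. Cauchy–Schwarz therefore gives $\|\sigma\|_*\le C\eta$. By (6),

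$$R\le\|\sigma\|_*^2+C\bar V^2\le C(\eta^2+\bar V^2).$$

Finally, $K(u,u)=1$ on $S$, so Cauchy–Schwarz for the kernel $K$ gives

$$|V(u)-\bar V|^2\le\sum_{\ell\ge2}\kappa_\ell\|\sigma_\ell\|_2^2\le C\eta^2.\qquad∎$$

## C Proofs of Section 4

### C.1 Proof of Proposition 4.1

Discarding the odd part of the network does not increase the risk. We may therefore assume that it has the form $f=\sum_ic_i|w_i\cdot x|$, with signed $c_i$.

*Reduction to $d=k$.* Write $x=(x_\parallel,x_\perp)$ and $\mathcal L=(f-h)^2$, which is two-homogeneous. Let $u$ be uniform on $S$, let $\zeta$ have the chi distribution with $k+2$ degrees of freedom, and let $\Xi$ be a standard Gaussian $(d-k)\times k$ matrix. Take these independent of each other and of $x$.

Weighting the law of $\|x_\parallel\|$ by $\|x_\parallel\|^2/k$ gives the law of $\zeta$. Also, $\Xi u$ is standard Gaussian given $u$. Hence

$$\mathbb E\,\mathcal L(x_\parallel,x_\perp)=k\,\mathbb E\,\mathcal L(u,\Xi u/\zeta)=\mathbb E\,\mathcal L(x_\parallel,\Xi x_\parallel/\zeta).$$

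For some fixed matrix $N$, the width-$m$ network $x_\parallel\mapsto f(x_\parallel,Nx_\parallel)$ thus has no larger risk than $f$.

*The bound for $d=k$.* Formula (6) holds for signed masses too. Choose $2m$ pairs of antipodal caps of radius $r=cm^{-1/n}$, all disjoint. At least $m$ pairs contain no neuron direction. Let $\phi\ge0$ be an even sum of rescaled smooth bumps of height one on these caps.

Then $\int\phi\,p\,du\ge c$. Also $\|\phi\|_{H^t}\le C_tr^{-t}$ for even integers $t$, and by interpolation for $t=s$. Since $\phi$ vanishes at every neuron, (6) gives

$$c\le\Big|\int\phi\,d\sigma\Big|\le C\sqrt R\,\|\phi\|_{H^s}\le C\sqrt R\,m^{s/n}.\qquad∎$$

### C.2 Proof of Lemma 4.2

Fix a unit vector $e\perp\mathcal U$ and put $v=We$. We show that $v=0$. For $b\in\mathbb R^d$, let $Z_b=vb^\top$, so that $\dot f_{Z_b}=(b\cdot x)\,\partial_ef_W$. Since $\partial_eh=0$, the distribution

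$$\Phi=\partial_e(g\,\partial_ef_W)=(\partial_ef_W)^2+2g\sum_iv_i^2\,\delta(w_i\cdot x)$$

is a measure, homogeneous of degree zero. For unit $b$, (3) reads

$$\tfrac12\nabla^2J[Z_b,Z_b]=\mathbb E[(b\cdot x)^2\Phi]+\lambda\|v\|^2.$$

Polar integration gives $\mathbb E[\|x\|^2\Phi]=d\,\mathbb E\Phi$. Stein's identity and (2) give

$$\mathbb E\Phi=\mathbb E[(e\cdot x)\,g\,\partial_ef_W]=\sum_iv_i\,e\cdot\nabla V(w_i)=-\lambda\|v\|^2.$$

So the values $\nabla^2J[Z_b,Z_b]$ sum to zero over an orthonormal basis containing $e$. The Hessian is positive semidefinite, so each value is zero and $Z_e$ lies in its kernel.

Now pair $Z_e$ with $W$. Homogeneity gives $\nabla^2V(w_i)w_i=0$ and $\dot f_W=f_W$. Thus (3) yields

$$0=\tfrac12\nabla^2J[Z_e,W]=\tfrac12\mathbb E\big[(e\cdot x)\,\partial_e(f_W^2)\big]+\lambda\|v\|^2.$$

The function $f_W^2$ is convex, so $\partial_e(f_W^2)$ is nondecreasing in $e\cdot x$ when the other coordinates are fixed. The expectation is therefore nonnegative, and $v=0$. ∎

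## D Proof of Theorem 5.1

The total masses agree, so $\bar V=0$. Lemma 3.1 gives $\rho\le Cm^{-1/n}$ and $R\le Cm^{-\alpha}$. By (6), $|\int\phi\,d\sigma|\le C\sqrt R\,\|\phi\|_{H^s}$, which is the quadrature bound.

By Lemma 3.2, every stable configuration has $R\le C((\operatorname{osc}p)^2+1/m)$. If $\operatorname{osc}p$ is small, this is below $\varepsilon_0$ once $m$ exceeds a constant. For smaller $m$, the claim follows from $R\le C$.

Now let $p$ be analytic. Its harmonic components decay exponentially, so $\int K(\cdot,u)p(u)\,du$ is analytic. On $S$, the kernel equals $\frac2\pi(\sqrt{1-t^2}+t\arcsin t)$ with $t=w\cdot u$. Hence $R$ is a $C^2$ subanalytic function on the compact manifold $S^m$.

We use two known facts:

- Bounded gradient trajectories of such a function converge to critical points (Kurdyka, 1998).
- For a $C^1$ diffeomorphism, the set of points converging to a fixed point with an eigenvalue of modulus greater than one has measure zero (Lee et al., 2019).

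Applying the second fact to the time-one map of the flow shows that the limit is stable for almost every initialization.

An independent sample from $p$ has an absolutely continuous law and satisfies $\mathbb ER\le1/m$. By Markov's inequality, its risk is at most $\varepsilon_0$ with probability at least $1-1/(\varepsilon_0m)$. The risk does not increase along the flow, so the first part of the theorem applies to the limit. ∎
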